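# FedBAND: A Capacity Law for System-Heterogeneous Federated Learning of Margin Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) systems often contain a few strong clients and many weak ones. Existing analyses of submodel training bound the error of particular methods, but do not say what a given mix of clients can learn. We answer this question for linear classification in $\mathbb R^d$ with margin $d^{-1/2}$. Each of $N$ clients holds one IID example, and client $n$ exchanges at most $r_nd$ bits with the server over the whole of training, where $1\ge r_1\ge\dots\ge r_N$ and $r_Nd$ is at least a large constant times $\log(Nd)$. We prove that the minimax test error over all interactive algorithms with shared randomness is

$$\exp\!\big(-\Theta(1+\sqrt{\mathrm{Cap}})\big),\qquad \mathrm{Cap}=\sum_{j\ge1:\ d2^j\le N}\sqrt{j\,r_{d2^j}}.$$

The constants are absolute, whatever the number of resource levels. The upper bound is attained by FedBAND, which assigns different frequency bands of one loss to clients of different strength. As a consequence, there are systems in which the best error achievable with $q$ distinct budget sizes is $\exp(-\Theta(\sqrt q))$. In these systems every common budget leaves constant error, even if weak clients may be excluded.

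## 1 Introduction

Federated learning [2] trains a model on data held by clients whose resources can differ widely. Submodel methods such as HeteroFL [3], FIARSE [4] and FedLASE [1] let each client exchange the fraction of the model that it can afford. FedLASE describes a system by its resource levels and the number of clients at each level, and asks how this profile affects convergence when strong clients are scarce.

The relevant theory falls into three groups. The first analyzes specific submodel methods and obtains convergence up to an error caused by model reduction [1, 5, 6]. Such results do not exclude a better method. The second studies learning with limited communication [7, 8], but does not determine the value of a profile of two-way budgets. The third proves exponential lower bounds for non-interactive protocols [9], whereas submodel training is interactive.

We determine the effect of the entire profile for margin classification. The guiding fact is that a client of level $r$ sees the margin of its example only through noise of variance about $1/r$. Many weak clients can therefore estimate the slowly varying part of a loss very accurately, while a few strong clients can roughly estimate its rapidly varying part. A suitable loss makes these contributions add, and no algorithm does better, up to constants in the exponent.

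Our contributions concern IID data, margin $d^{-1/2}$, and total communication budgets that are at least logarithmic:

- We define the capacity of a heterogeneous system and prove that, with one example per client, it determines the logarithm of the minimax error up to absolute constants. We also allow additional unconstrained clients.
- We propose FedBAND, which attains the capacity bound by combining partial views of the model into unbiased updates of the full model.
- We exhibit systems in which small error $\varepsilon$ requires $\Theta(\log^2(1/\varepsilon))$ distinct budget sizes.
- We extend the law to $m$ examples per client, with constants depending on $m$ and under a stronger condition on the smallest budget.

Section 2 gives the model and Section 3 the method. Section 4 states the main theorems, Section 5 derives their consequences, and Section 6 concludes. The appendices contain related work and the remaining proofs.

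## 2 Preliminaries

We write $c,C>0$ for absolute constants that may change between occurrences, and $\asymp$ for equality up to such constants.

Let $\mathcal P_d$ be the set of distributions of $(x,y)\in\mathbb R^d\times\{\pm1\}$ for which some $w^*$ with $\|w^*\|^2\le d$ satisfies

$$\|x\|\le1,\qquad y\langle w^*,x\rangle\ge1\qquad\text{almost surely}.$$

We adapt the heterogeneous systems of [1] by measuring a client's level through its communication.

**Definition 1: (Heterogeneous System)** A system $\mathcal S$ has $N\ge1$ constrained clients with levels $1\ge r_1\ge\dots\ge r_N>0$, and $N_0\ge0$ unconstrained clients. Each client holds one independent example from an unknown $\mathcal D\in\mathcal P_d$. Unconstrained clients may send their examples to the server. Constrained client $n$ exchanges at most $b_n=r_nd\in\mathbb N$ bits with the server, counting both directions and all rounds.

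Shared randomness and computation are free. Given the randomness, the conversation with client $n$ follows a protocol tree of depth at most $b_n$. The client's bits depend only on its example and that conversation. The server may interleave conversations, use everything it has seen, and output any classifier $\hat h$. All maps are measurable. The minimax error is

$$\mathcal E(\mathcal S)=\inf_{\text{algorithms}}\ \sup_{\mathcal D\in\mathcal P_d}\ \mathbb E\Pr_{\mathcal D}[\hat h(x)\ne y].$$

**Definition 2: (Capacity)** Let $J=\max\{0,\lfloor\log_2(N/d)\rfloor\}$ and $\rho_j=r_{d2^j}$ for $1\le j\le J$. The capacity of $\mathcal S$ is

$$\mathrm{Cap}=\sum_{j=1}^J\sqrt{j\rho_j}.$$

Thus clients are ranked from strongest to weakest, and each doubling of the population beyond $d$ contributes one term.

## 3 FedBAND: Level-adaptive Frequency Bands

Throughout this section, Assumption 1 of Section 4 holds and $\mathrm{Cap}$ exceeds a large absolute constant. For smaller capacity, the bound $Ce^{-c\sqrt{\mathrm{Cap}}}$ is trivial.

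### 3.1 Tiers and Their Losses

Let $\mathcal J$ consist of the powers of two $j$ with $2\le j\le J$ and $\rho_j\ge2^{-j/4}$. Tier $j\in\mathcal J$ contains the clients ranked in $(d2^{j-1},d2^j]$, all of which have level at least $\rho_j$. Define the bandwidths

$$\Lambda_j=\sqrt{j\rho_j}/20,\qquad \Lambda=\max_{j\in\mathcal J}\Lambda_j.$$

The next lemma, proved in Appendix B.1, supplies the negative derivative $\varphi$ of the loss.

**Lemma 1:** There are real functions $\varphi_j(t)=\int e^{i\xi t}\nu_j(d\xi)$, $j\in\mathcal J$, where $\nu_j$ is a complex measure on $[-\Lambda_j,\Lambda_j]$ of total variation at most $C\Lambda e^{j/25}$, whose sum $\varphi$ satisfies, for $|t|\le\sqrt d$,

$$\varphi(t)\ge0,\qquad (1-t)\varphi(t)\ge e^{c\sqrt{\mathrm{Cap}}}\,\mathbf 1\{t\le0\}-C.\tag{1}$$

### 3.2 Submodel Extraction

A *probe* of a vector $w$ with $\|w\|\le R$ is a random vector $a$ such that

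$$\mathbb Ea=w,\qquad \mathbb E\langle a,z\rangle^2\le2R^2\|z\|^2\quad\text{for all }z.\tag{2}$$

A probe can be sent with one bit. Given a shared standard Gaussian vector $g$, send a random sign $s$ with mean $(\|w\|/R)\operatorname{sign}\langle g,w\rangle$, and set $a=R\sqrt{\pi/2}\,sg$. This is the probe used in Theorem 1.

A single rescaled weight also gives a probe [18]: for $w\ne0$, choose $l$ with probability $w_l^2/\|w\|^2$ and set $a=(\|w\|^2/w_l)e_l$. A collection of these probes is a sparse submodel sampled by magnitude.

### 3.3 Local Training and Aggregation

Put $n_j=d2^{j-2}$, $k_j=\lfloor\rho_jd/8\rfloor$, $T=\sum_{j\in\mathcal J}n_j$ and $\eta=d/((1+\Lambda)T)$. Starting from $w=0$, repeat the following steps $T$ times.

1. Publicly draw a tier $j$ with probability $n_j/T$ and a count $P\sim\operatorname{Poisson}(k_j)$. Take the next unused client of that tier, and write $z=yx$ for its example.
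2. The server sends independent probes $a_1,\dots,a_P$ of $w$, with $R=\sqrt d$.
3. The client computes
$$\Phi=\int\prod_{l=1}^P\Big(1+\frac{i\xi\langle a_l,z\rangle}{k_j}\Big)\,\nu_j(d\xi).\tag{3}$$
It sends an unbiased random rounding $\tilde\Phi$ of $\Phi$ to an adjacent integer, together with $k_j$ independent probes of $z$, with $R=1$.
4. With $\hat z$ the average of those probes, the server adds $\eta(T/n_j)\tilde\Phi\hat z$ to $w$ and projects onto the ball of radius $\sqrt d$.

The output is $\operatorname{sign}\langle w,\cdot\rangle$, where $w$ is the iterate at the start of a uniformly random round. If a tier runs out of clients, $P>2k_j$, or $|\tilde\Phi|>N^2$, the algorithm aborts with an arbitrary output.

### 3.4 Complexity Analysis

Each client participates at most once and exchanges at most $3k_j+2\log_2N+3\le\rho_jd$ bits. Expanding Eq. (3) gives $\Phi=\sum_l\varphi_j^{(l)}(0)\,\mathrm e_l$, where $\mathrm e_l$ is the $l$th elementary symmetric polynomial in the numbers $\langle a_1,z\rangle/k_j,\dots,\langle a_P,z\rangle/k_j$. Hence $\Phi$ is real. Given these coefficients, which depend only on $\mathcal S$, a round takes $O(k_jd)$ arithmetic operations.

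## 4 Theoretical Analysis

We require budgets of at least logarithmic size.

**Assumption 1: (Minimal Budget)** $d\ge C_0$ and $b_N\ge C_0\log(Nd)$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 1:** Under Assumption 1,

$$\frac{c\,e^{-C\sqrt{\mathrm{Cap}}}}{1+N_0/d}\ \le\ \mathcal E(\mathcal S)\ \le\ C\min\Big\{e^{-c\sqrt{\mathrm{Cap}}},\ \frac1{1+N_0/d}\Big\}.\tag{4}$$

Since random guessing has error $1/2$, it follows that

$$\log\frac1{\mathcal E(\mathcal S)}\ \asymp\ 1+\sqrt{\mathrm{Cap}}+\log\Big(1+\frac{N_0}d\Big).\tag{5}$$

The upper bound is proved in Appendix B and the lower bound in Appendix C.

**Theorem 2:** Suppose Assumption 1 holds, each client has $m$ IID examples, and $r_N^2d\ge C_1m\log(mNd)$ for a sufficiently large absolute constant $C_1$. Then the lower bound in Eq. (4) holds with $\mathrm{Cap}$ and $N_0$ computed for the system in which every client is repeated $m$ times. Consequently, Eq. (5) holds with constants depending only on $m$.

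**Remark 1:** The analysis of FedBAND uses probes only through Eq. (2). If levels count weights instead of bits, magnitude-sampled submodels therefore attain the same upper bound. Conversely, consider any method that sends $r_nd$ weights in each direction, in total, at $\beta$ bits per weight including its index. Provided $2\beta r_1\le1$, it obeys the lower bound with capacity $\sqrt{2\beta}\,\mathrm{Cap}$, whatever its extraction and aggregation rules.

## 5 Impact of System Heterogeneity

In this section $N_0=0$ and each client holds one example.

### 5.1 One Resource Level

**Corollary 1:** If all $N\ge2d$ clients have level $r$ and Assumption 1 holds, then

$$\log(1/\mathcal E)\asymp1+r^{1/4}\log^{3/4}(N/d).$$

*Proof.* Here $\mathrm{Cap}\asymp\sqrt r\,J^{3/2}$. ∎

Within the range of Assumption 1, a small constant error thus takes $d\exp(\Theta(r^{-1/3}))$ clients of level $r$, compared with $\Theta(d)$ unconstrained clients. Moreover, every profile has $\mathrm{Cap}\le J^{3/2}$. Its error in this range is at least $c\exp(-C\log^{3/4}N)$, which decays more slowly than any power of $N$.

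### 5.2 Many Resource Levels

Say that a method *uses $q$ sizes* if it fixes at most $q$ budgets and, in advance, either excludes each client or assigns it one of these budgets that it can afford. Training one common model size, with or without excluding weak clients, is the case $q=1$.

**Corollary 2:** Fix $p\ge1$ and let $d$ be a sufficiently large multiple of $8^p$. Consider the system with $d\,2^{2^l}$ clients of level $8^{-l}$ for $l=1,\dots,p$. For $1\le q\le p$, the minimax error among methods using $q$ sizes is $\exp(-\Theta(\sqrt q))$, with absolute constants.

*Proof.* For large $d$, Assumption 1 holds for every nonempty system below. For the upper bound, keep the first $q$ levels. If $l\le q$ and $2^{l-1}<j\le2^l$, then $\rho_j\ge8^{-l}$. These indices contribute at least $2^{l-1}\sqrt{2^{l-1}8^{-l}}>1/3$, so $\mathrm{Cap}\ge q/3$.

For the lower bound, round each chosen budget up to the next value $8^{-l}d$, $l\le p$. Its clients can still afford it. Fewer than $d2^{2^l+1}$ clients can afford level $8^{-l}$, so in the resulting system $\rho_j=8^{-l}$ implies $j\le2^l$. Each chosen level contributes at most $2^l\sqrt{2^l8^{-l}}=1$. Hence $\mathrm{Cap}\le q$, and Theorem 1 applies. ∎

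In these systems no single level learns beyond constant error, yet the levels together reach error $\exp(-\Theta(\sqrt p))$. In particular, Theorem 1 cannot be obtained by selecting the best homogeneous subsystem.

## 6 Conclusion

For IID margin classification with total communication budgets, one sum over the ranked clients determines the optimal error exponent of the constrained clients up to constants. Resource levels contribute additively to this sum, and achieving it can require arbitrarily many budget sizes. It would be interesting to find corresponding laws for multilayer targets and for large local datasets.

## References

[1] Anonymous. FedLASE: Performance-balanced system-heterogeneous FL via layer-adaptive submodel extraction. Submitted to *NeurIPS*, 2025.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

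[3] E. Diao, J. Ding, and V. Tarokh. HeteroFL: Computation and communication efficient federated learning for heterogeneous clients. In *ICLR*, 2021.

[4] F. Wu, X. Wang, Y. Wang, T. Liu, L. Su, and J. Gao. FIARSE: Model-heterogeneous federated learning via importance-aware submodel extraction. In *NeurIPS*, 2024.

[5] H. Zhou, T. Lan, G. Venkataramani, and W. Ding. Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction. In *NeurIPS*, 2023.

[6] E. Shulgin and P. Richtárik. Towards a better theoretical understanding of independent subnetwork training. In *ICML*, 2024.

[7] J. Steinhardt, G. Valiant, and S. Wager. Memory, communication, and statistical queries. In *COLT*, 2016.

[8] J. Acharya, C. De Sa, D. Foster, and K. Sridharan. Distributed learning with sublinear communication. In *ICML*, 2019.

[9] Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In *STOC*, 2020.

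[10] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 41, 2012.

[11] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

[12] U. Girish, M. Sinha, A. Tal, and K. Wu. Fourier growth of communication protocols for XOR functions. In *FOCS*, 2023.

[13] W. Beckner. Inequalities in Fourier analysis. *Annals of Mathematics*, 102, 1975.

[14] H. Dym and H. McKean. *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*. Academic Press, 1976.

[15] A. Delaigle and A. Meister. Density estimation with heteroscedastic error. *Bernoulli*, 14, 2008.

[16] A. Beskos, O. Papaspiliopoulos, G. Roberts, and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society B*, 68, 2006.

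[17] N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir. Online learning of noisy data. *IEEE Transactions on Information Theory*, 57, 2011.

[18] K. Clarkson, E. Hazan, and D. Woodruff. Sublinear optimization for machine learning. *Journal of the ACM*, 59, 2012.

[19] A. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

[20] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[21] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 56, 2010.

## A Related Work

### A.1 Lower Bounds for Margin Classification

The closest lower bound is due to Dagan and Feldman [9]. For margin $\gamma$, they show that non-interactive protocols with short messages need $\exp(\Omega(\gamma^{-a}))$ clients for every $a<2/5$. Their result covers Boolean inputs and error close to $1/2$. We borrow their idea of hiding a change near the decision boundary by a correction on a half-line.

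Our bound uses inputs in the ball and concerns errors below a constant, but allows interaction and arbitrary profiles. For comparison, take $N\le e^{d^{1/4}}/d$ and budgets $\lceil C_0d^{1/4}\rceil$, with $d$ large. Then $\mathrm{Cap}=O(1)$ and the error is bounded below, which gives the exponent $a=1/2$.

### A.2 Communication Complexity of Inner Products

Lemma 2 below is related to the Gap-Hamming lower bound [10], correlation estimation [11], and Fourier growth of protocols [12]. We need Gaussian decay in frequency and obtain it from Beckner's inequality [13]. Shifting a correlation by public randomness appears in [11]. The final reduction is Assouad's method [20], and Theorem 2 uses shared rejection sampling [21].

### A.3 Unbiased Estimation and Spectral Factorization

Eq. (3) is a Poisson estimator [16]. Randomized estimators of analytic gradients were used in [17]. Weighting observations separately at each frequency is familiar from heteroscedastic deconvolution [15]. Both of our constructions adapt the causal spectral factorization of Szegő and Wiener [14].

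## B Proof of the Upper Bound

Write $\Delta(t)=(1-|t|)_+$ and $\hat f(\xi)=\int e^{-i\xi t}f(t)\,dt$, with the same convention for measures.

### B.1 Proof of Lemma 1

Let $j\in[2,J]$ be a power of two. The terms of $\mathrm{Cap}$ indexed by $[j,2j)$ sum to at most $\sqrt2\,j^{3/2}\sqrt{\rho_j}$. Those indexed by $(j/2,j]$ sum to at least $2^{-3/2}j^{3/2}\sqrt{\rho_j}$. The powers of two omitted from $\mathcal J$ account for $O(1)$, since $\sum_jj^{3/2}2^{-j/8}<\infty$. Using also $\Lambda_j^3\le j\Lambda_j$ and Assumption 1, we get

$$\sum_{j\in\mathcal J}j\Lambda_j\asymp\mathrm{Cap},\qquad d^{-1/2}\le\Lambda\le C\,\mathrm{Cap}^{1/3}.\tag{6}$$

**Spectrum.** Define

$$L(\xi)=\sum_{j\in\mathcal J}\frac j{100}\Delta(\xi/\Lambda_j)+L_0(\xi),\qquad L_0(\xi)=\frac18\sum_{l=0}^{\lceil\log_2(\Lambda\sqrt d)\rceil}\Delta(2^l\xi/\Lambda).$$

For $0<|\xi|\le\Lambda$, at most $1+\log_2(\Lambda/|\xi|)$ of the triangles in $L_0$ are nonzero. If also $|\xi|\ge d^{-1/2}$, at least $\log_2(\Lambda/|\xi|)-1$ of them are at least $1/2$. On these respective ranges,

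$$e^{2L_0(\xi)}\le C(\Lambda/|\xi|)^{1/2},\qquad e^{-L_0(\xi)}\le C(|\xi|/\Lambda)^{1/16}.\tag{7}$$

Let $\kappa(t)=\frac2\pi\int_0^\infty L(\xi)\cos(\xi t)\,d\xi$ for $t\ge0$, and $\kappa(t)=0$ for $t<0$. A triangle $\Delta(\xi/\lambda)$ contributes $\frac\lambda\pi\big(\frac{\sin(\lambda t/2)}{\lambda t/2}\big)^2$. Thus $\kappa$ is nonnegative and integrable, and $\kappa\ge\kappa_0/2$ on $[0,1/\Lambda]$, where $\kappa_0=\kappa(0)\asymp\mathrm{Cap}$. Since $\mathrm{Cap}$ is large, Eq. (6) gives $\sqrt{\kappa_0}\ge4(1+\Lambda)$.

Put $K=\hat\kappa$. Cosine inversion gives $\operatorname{Re}K=L$. Taking boundary values of the Laplace transform of $\kappa$ gives, for $\xi>\Lambda$,

$$K(\xi)=-\frac{2i}\pi\int_0^\Lambda\frac{\xi L(s)}{\xi^2-s^2}\,ds.$$

Hence $|K(\xi)|\ge\kappa_0/\xi$ for $\xi>\Lambda$, and $|K(\xi)|\le2\kappa_0/\xi$ for $\xi\ge2\Lambda$.

**A band-limited function.** Define finite measures on $[0,\infty)$ by

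$$\mu_\pm=\int_1^2\sum_{l\ge0}\frac{(\pm\tau\kappa)^{*l}}{l!}\,d\tau=\delta_0+e_\pm(t)\,dt.$$

Then $\hat\mu_\pm=\int_1^2e^{\pm\tau K}d\tau$ and $\mu_+\ge0$. Set $M(t)=e_+(-t)$ for $t<0$ and $M(t)=-e_-(t)$ for $t>0$. Its transform is

$$\hat M=\int_1^2\big(e^{\tau\bar K}-e^{-\tau K}\big)d\tau=\int_1^22e^{-i\tau\operatorname{Im}K}\sinh(\tau L)\,d\tau.$$

So $|\hat M|\le e^{2L}$, and $\hat M$ vanishes outside $(-\Lambda,\Lambda)$. Take the continuous version of $M$ and let $u(t)=1-\int_0^tM$. For $t\ge0$,

$$u(t)=\mu_-([0,t]),\qquad u(-t)=\mu_+([0,t]).$$

**Negative arguments.** The function $u$ is nonincreasing on $(-\infty,0]$. With $l=\lfloor\sqrt{\kappa_0}/2\rfloor\ge\Lambda$,

$$u(-1)\ge\frac1{l!}\Big(\int_0^{1/l}\kappa\Big)^l\ge\Big(\frac{\kappa_0}{2l^2}\Big)^l\ge2^l\ge e^{c\sqrt{\mathrm{Cap}}}.\tag{8}$$

**Positive arguments.** For $0<t\le\sqrt d$, Fourier inversion gives the improper integral

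$$u(t)=\mu_-([-t,t])=\frac2\pi\int_0^\infty\operatorname{Re}\hat\mu_-(\xi)\,\frac{\sin\xi t}\xi\,d\xi.$$

Since $\operatorname{Re}K=L\ge0$, we have $|\hat\mu_-|\le\min\{e^{-L},2/|K|\}$ and $|\hat\mu_--1|\le2|K|$. Each of the following ranges contributes $O(1)$:

- On $(0,d^{-1/2})$, the integrand is at most $t$ in absolute value.
- On $(d^{-1/2},\Lambda)$, it is at most $C(\xi/\Lambda)^{1/16}/\xi$, by Eq. (7).
- On $(\Lambda,\kappa_0)$, it is at most $2/\kappa_0$.
- On $(\kappa_0,\infty)$, it differs by at most $4\kappa_0/\xi^2$ from $\sin(\xi t)/\xi$, whose integrals over intervals are uniformly bounded.

Therefore $|u|\le B$ on $[0,\sqrt d]$ for an absolute constant $B\ge1$.

**The loss.** By Eq. (8) and $u(0)=1$, there is $t_0\in[-1,0]$ with $u(t_0)=B$. Define

$$\varphi(t)=\int_0^1M\big(t_0+s(t-1)\big)\,ds,\qquad\text{so that}\qquad(1-t)\varphi(t)=u(t_0+t-1)-B.$$

The last expression is nonnegative for $t\le1$, is at least $u(-1)-B$ for $t\le0$, and lies in $[-2B,0]$ for $1\le t\le\sqrt d$. With continuity at $t=1$, this proves Eq. (1).

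For $|\xi|<\Lambda$, let $j(\xi)$ be the largest $j\in\mathcal J$ with $\Lambda_j>|\xi|$, and set

$$\varphi_j(t)=\frac1{2\pi}\int_0^1\!\int_{j(\xi)=j}\hat M(\xi)\,e^{i\xi(t_0-s)}e^{is\xi t}\,d\xi\,ds.$$

These functions are real and sum to $\varphi$, and the frequencies $s\xi$ of $\varphi_j$ lie in $[-\Lambda_j,\Lambda_j]$. Where $j(\xi)=j$ we have $L\le j/50+L_0$, because $\mathcal J$ consists of powers of two. Eq. (7) now bounds the total variation of $\nu_j$ by $C\Lambda e^{j/25}$. ∎

### B.2 Analysis of FedBAND

First suppose that tiers are inexhaustible and the algorithm never aborts. Fix $w$, $z$ and $j$, and write $t=\langle w,z\rangle$, so $|t|\le\sqrt d$. Let $Z_\xi$ be the product in Eq. (3). The Poisson generating function, Eq. (2) and $k_j\ge\rho_jd/9$ give

$$\mathbb EZ_\xi=e^{i\xi t},\qquad\mathbb E|Z_\xi|^2\le e^{2d\xi^2/k_j}\le e^{j/20}\quad(|\xi|\le\Lambda_j).$$

By Lemma 1 and Minkowski's inequality,

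$$\mathbb E\tilde\Phi=\varphi_j(t),\qquad\mathbb E\tilde\Phi^2\le C(1+\Lambda^2)2^{j/4}.\tag{9}$$

The vector $\hat z$ is conditionally independent of $\tilde\Phi$, has mean $z$, and satisfies $\mathbb E\|\hat z\|^2\le1+2d/k_j\le19\cdot2^{j/4}$.

Now average over the tier and the fresh example. The direction $D=(T/n_j)\tilde\Phi\hat z$ satisfies

$$\mathbb E[D\mid w]=\mathbb E_z[\varphi(\langle w,z\rangle)z],\qquad\mathbb E\|D\|^2\le C(1+\Lambda^2)T\sum_{j}\frac{2^{j/2}}{n_j}\le\frac{C(1+\Lambda^2)T}d.$$

Expanding $\|w_s+\eta D_s-w^*\|^2$, using that projection cannot increase it, and summing over rounds yields

$$\frac1T\sum_{s=0}^{T-1}\mathbb E\langle D_s,w^*-w_s\rangle\le\frac d{2\eta T}+\frac\eta2\max_s\mathbb E\|D_s\|^2\le C(1+\Lambda).$$

Since $\varphi\ge0$ and $\langle w^*,z\rangle\ge1$, we have $\varphi(t)(\langle w^*,z\rangle-t)\ge(1-t)\varphi(t)$. By Eqs. (1) and (6), the expected error of a random iterate is at most $C(1+\Lambda)e^{-c\sqrt{\mathrm{Cap}}}$, which is at most $Ce^{-c\sqrt{\mathrm{Cap}}}$ after adjusting the constants.

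It remains to bound the probability of aborting. Tier $j$ has $2n_j$ clients, so Chernoff's bound shows that some tier runs out with probability at most $\sum_je^{-n_j/3}\le C/N$. In each round, $\Pr[P>2k_j]\le e^{-k_j/3}\le N^{-2}$. The second moment in Eq. (9) is at most $CN$, so $\Pr[|\tilde\Phi|>N^2]\le CN^{-3}$. As $T\le N$ and $\sqrt{\mathrm{Cap}}\le J$, the total is at most $C/N\le Ce^{-c\sqrt{\mathrm{Cap}}}$.

Alternatively, if $N_0\ge1$, the server can run the Perceptron on the unconstrained examples. It makes at most $d$ mistakes [19], so a uniformly random iterate has expected error at most $d/N_0$. The better of the two methods proves the upper bound in Eq. (4). ∎

## C Proof of the Lower Bound

### C.1 What One Conversation Reveals

Let $d'=\lceil d/2\rceil$. Consider a randomized protocol in which Alice holds a unit vector $\theta\in\mathbb R^{d'}$, Bob holds a unit vector $v\in\mathbb R^{d'}$, and the last bit sent is the output. Its *acceptance function* $G(s)$ is the probability of output $1$ on a uniformly random pair with $\langle\theta,v\rangle=s$.

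**Lemma 2:** Suppose the protocol uses at most $5k$ bits, where $k\ge1$ is an integer with $k+4\le d'$. Let $U=\langle X,Y\rangle$, where $X,Y$ are independent and uniform in the ball of radius $1/2$ in $\mathbb R^k$. For $|s|\le3/4$ and real $\omega$,

$$\big|\mathbb E\,G(s+U)e^{i\omega U}\big|\le e^{-\omega^2/(A_0^2k)}+e^{-k/2},\qquad A_0=64\pi e^{3/2}.$$

*Proof.* Assume $\omega\ne0$. Choose unit vectors $a,a'\in\mathbb R^2$ with $\langle a,a'\rangle=4s/3$, and a shared uniformly random orthogonal matrix $R$. Padding with zeros, run the protocol on

$$\theta=R\Big(X,\sqrt{\tfrac14-\|X\|^2},0,\tfrac{\sqrt3}2a\Big),\qquad v=R\Big(Y,0,\sqrt{\tfrac14-\|Y\|^2},\tfrac{\sqrt3}2a'\Big).$$

Given $X,Y$, this is a uniform pair with inner product $s+U$. It therefore suffices to bound $\mathbb E[\mathbf 1_{\rm accept}\,e^{i\omega\langle X,Y\rangle}]$ with $R$ and all coins fixed. The accepted pairs $(X,Y)$ then form a disjoint union of at most $32^k$ product sets.

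For $q\ge2$ and $1/p+1/q=1$, Beckner's inequality [13] states that the Fourier transform on $\mathbb R^k$ with kernel $e^{-2\pi i\langle x,y\rangle}$ has $L^p\to L^q$ norm $(p^{1/p}/q^{1/q})^{k/2}$. This is at most $(e/q)^{k/(2q)}$, since $p^{q/p}\le e$. The ball contains a cube of side $k^{-1/2}$, so its volume is at least $k^{-k/2}$. By Hölder's inequality and rescaling, a product set of probability $\pi_l$ contributes at most

$$\pi_l^{1/p}\Big(\frac{2\pi\sqrt e\,k}{|\omega|\sqrt q}\Big)^{k/q}$$

in absolute value. Since $\sum_l\pi_l^{1/p}\le32^{k/q}$, the total is at most $\big(A_0k/(e|\omega|\sqrt q)\big)^{k/q}$. The choice $q=\max\{2,(A_0k/\omega)^2\}$ makes this at most $e^{-k/q}$. ∎

### C.2 A Perturbation Hidden from All Levels

**Lemma 3:** Under Assumption 1, there are $\Gamma\le Ce^{C\sqrt{\mathrm{Cap}}}$, $t_*\in[5,\sqrt d/4]$ with $t_*\le5+\sqrt{J/r_N}$, and a real function $f$ such that:

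1. $f=\Delta$ on $(-\infty,3]$, $f=0$ on $(t_*,\infty)$, and $\|f\|_1,\|f\|_\infty\le\Gamma$.
2. For $1\le j\le J$ and every protocol with at most $\frac32\rho_jd$ bits,
$$\Big|\int G(2t/\sqrt d)f(t)\,dt\Big|\le\Gamma4^{-j}.$$

*Proof.* If $J=0$, take $f=\Delta$ and $t_*=5$. Assume $J\ge1$.

**Construction.** Put $A=4A_0^2$ and $\lambda_l=\sqrt{12Al\rho_l}$. Form a list of rates containing $16$ copies of $\lambda_l+\lambda_J$ for each $1\le l\le J$, and four copies of $1+\lambda_J$. Since $J^{3/2}\sqrt{\rho_J}\le\frac32\mathrm{Cap}$, their sum $S$ satisfies $4\le S\le C(1+\mathrm{Cap})$.

Let $O$ be the convolution, over the listed rates $\lambda$, of the measures $\delta_0-\lambda e^{-\lambda t}\mathbf 1_{t>0}\,dt$. Then

$$\hat O(\xi)=\prod_\lambda\frac{i\xi}{i\xi+\lambda}.$$

Laplace transforms show that the convolution inverse of $O$ is the convolution of the positive measures $\delta_0+\lambda\mathbf 1_{t>0}\,dt$. Let $I$ be the restriction of this inverse to $[0,4]$. Its mass is at most $\sum_l(4S)^l/(l!)^2\le e^{4\sqrt S}$, and $O*I=\delta_0$ on $(-\infty,4]$. Consequently

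$$F=\Delta*O*I$$

equals $\Delta$ on $(-\infty,3]$. Also $|\hat F|\le e^{4\sqrt S}\hat\Delta|\hat O|$, where $0\le\hat\Delta\le1$ and $\int\hat\Delta=2\pi$. In particular, $\|F\|_\infty\le e^{4\sqrt S}$.

**First moment.** The last four rates give $|\hat O(\xi)|\le\min\{1,\xi^4\}$. The logarithmic derivative of $\hat O$ is $\sum_\lambda\lambda/(\xi(i\xi+\lambda))$. Its modulus is at most $S/\xi^2$, and that of its derivative is at most $2S/|\xi|^3$. Hence $|\hat O'|\le S$ and $|\hat O''|\le3S^2$. Plancherel's identity gives $\|(1+t^2)(\Delta*O)\|_2\le CS^2$. By Cauchy–Schwarz and convolution with $I$,

$$\int(1+|t|)|F(t)|\,dt\le CS^2e^{4\sqrt S}.\tag{10}$$

**Tail.** There are at most $20J$ rates, each at least $\lambda_J$, so $\int e^{\lambda_Jt/2}|O|(dt)\le3^{20J}$. With $t_*=5+50J/\lambda_J$,

$$\int_{t>t_*}|F|\le e^{4\sqrt S}3^{20J}e^{-25J}\le e^{4\sqrt S}4^{-J}.\tag{11}$$

By the size of $A$ and Assumption 1, $t_*\le5+\sqrt{J/r_N}\le\sqrt d/4$. Set $f=F\mathbf 1_{t\le t_*}$.

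**Spectrum.** For every $1\le j\le J$ and every $\xi$,

$$|\hat O(\xi)|\,e^{-\xi^2/(2A\rho_j)}\le16^{-j}.\tag{12}$$

If $\xi^2\ge6Aj\rho_j$, the exponential alone suffices. Otherwise $\lambda_l\ge|\xi|$ for all $l\in[j/2,j]$, so at least $8j$ factors of $\hat O$ have modulus at most $2^{-1/2}$.

**Testing against a protocol.** Apply Lemma 2 with $k=\lceil\rho_jd/3\rceil$. Let $g(t)=G(2t/\sqrt d)$, extended by zero, and $V=\sqrt d\,U/2$. Then $|V|\le\sqrt d/8$, and $\mathbb E|V|\le\rho_j^{-1/2}$ because $\mathbb EU^2\le1/(16k)$. For $|s|\le3\sqrt d/8$,

$$|\mathbb E\,g(s+V)e^{i\xi V}|\le e^{-\xi^2/(A\rho_j)}+e^{-b_N/6}.$$

Assumption 1 gives $e^{-b_N/6}\le(Nd)^{-4}\le16^{-j}\sqrt{\rho_j}$. Fourier inversion for $F$ and Eq. (12) therefore yield, for the same $s$,

$$|\mathbb E\,(gF)(s+V)|\le Ce^{4\sqrt S}16^{-j}\sqrt{\rho_j}.\tag{13}$$

Write $\int gF=\int\mathbb E\,(gF)(s+V)\,ds$ and put $s_0=4^j/\sqrt{\rho_j}$. Three regions cover the line:

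- The region $|s|\le\min\{s_0,3\sqrt d/8\}$ contributes at most $Ce^{4\sqrt S}4^{-j}$, by Eq. (13).
- The region $|s|>s_0$ contributes at most $s_0^{-1}\int(|t|+\mathbb E|V|)|F(t)|\,dt\le CS^2e^{4\sqrt S}4^{-j}$, by Markov's inequality and Eq. (10).
- In the region $|s|>3\sqrt d/8$ we have $|s+V|>t_*$, so Eq. (11) bounds its contribution.

Replacing $F$ by $f$ costs Eq. (11) once more. Taking $\Gamma=CS^2e^{4\sqrt S}$ proves the lemma. ∎

### C.3 Completion of the Proof of Theorem 1

**Hard distributions.** Let $H=\lfloor d/16\rfloor$ and

$$\alpha=\frac H{8\Gamma(N_0+3d)}\le\frac1\Gamma.$$

For $s=\pm1$, define a probability law of $(y,t)$ by

$$Q_s(y,dt)=\alpha\big(sy\,f(yt)\big)_+dt+(1-\alpha\|f\|_1)\,\mathbf 1\{y=1,\ 3\le t\le4\}\,dt.$$

Then $(Q_1-Q_{-1})(y,dt)=\alpha yf(yt)\,dt$.

Choose a unit vector $\theta\in\mathbb R^{d'}$ and signs $\sigma\in\{\pm1\}^H$ uniformly at random. To generate an example, draw $\ell$ uniformly from $\{1,\dots,H\}$, draw $(y,t)\sim Q_{\sigma_\ell}$, and draw a unit vector $v$ uniformly subject to $\langle\theta,v\rangle=2t/\sqrt d$. Padding with zeros, set

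$$x=(v,e_\ell)/\sqrt2,\qquad w^*=\big(\sqrt{d/2}\,\theta,\ 2\sqrt2\,\sigma\big).$$

We have $\|w^*\|^2\le d$ and $y\langle w^*,x\rangle=yt+2y\sigma_\ell$. If $y=\sigma_\ell$ then $yt\ge-1$, and otherwise $yt\ge3$. The distribution therefore belongs to $\mathcal P_d$.

The event $|t|<1$ has probability $\alpha$. On it, $y=\sigma_\ell$ and the law of $x$ does not depend on $\sigma$. Let $\hat\sigma_\ell$ be the majority value of $\hat h(x)$ given this event and the index $\ell$. It is determined by $\hat h$ and $\theta$, and

$$\Pr[\hat h(x)\ne y]\ge\frac\alpha{2H}\,\#\{\ell:\hat\sigma_\ell\ne\sigma_\ell\}.\tag{14}$$

**Changing one client at a time.** Fix $\ell$ and all the other signs. Switch the value of $\sigma_\ell$ used to generate the examples from $-1$ to $1$, one client at a time. One switch changes $\Pr[\hat\sigma_\ell=1]$ by

$$\frac\alpha H\sum_{y=\pm1}y\int G_y(2t/\sqrt d)f(yt)\,dt.\tag{15}$$

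Here $G_y(s)$ is the probability that $\hat\sigma_\ell=1$, given that this client has index $\ell$, label $y$ and $\langle\theta,v\rangle=s$. For any client, Eq. (15) is at most $2\alpha\Gamma/H$ in absolute value.

For constrained client $n$, the function $G_y$ is the acceptance function of a protocol with at most $b_n+1$ bits. Bob plays that client. Alice, who knows $\theta$, simulates the server and all other clients, and finally announces whether $\hat\sigma_\ell=1$. The function $G_y(-s)$ is also such an acceptance function, since Bob can negate his input. If $d2^j\le n<d2^{j+1}$ with $j\ge1$, Lemma 3 thus bounds Eq. (15) by $2\alpha\Gamma4^{-j}/H$.

The total change is at most

$$\frac{2\alpha\Gamma}H\Big(N_0+2d+\sum_{j\ge1}d2^j4^{-j}\Big)=\frac14.\tag{16}$$

Whenever this total is at most $1/2$, we have $\Pr[\hat\sigma_\ell\ne\sigma_\ell]\ge1/4$. By Eq. (14), the expected error, averaged over $\theta$ and $\sigma$, is at least $\alpha/8$. This is the lower bound in Eq. (4). ∎

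### C.4 Proof of Theorem 2

The system with every client repeated $m$ times satisfies Assumption 1. Apply Lemma 3 and the construction of Appendix C.3 to it, and switch one example at a time. The only new issue is that Bob needs the other $m-1$ examples of his client, whose laws depend on $\theta$.

Alice supplies each of them by rejection sampling from shared uniform proposals $(\ell,y,v)$. Under the proposal, $t=\sqrt d\langle\theta,v\rangle/2$ has density proportional to $(1-4t^2/d)^{(d'-3)/2}$, with normalizing constant of order one. This density is at least $ce^{-Ct^2}$ for $|t|\le\sqrt d/4$. The densities of $Q_{\pm1}$ are at most $2$ and vanish for $|t|>t_*$. The likelihood ratio is therefore at most $R_*=Ce^{Ct_*^2}$.

Except with probability $(mN)^{-3}$, Alice accepts one of the first $\lceil3R_*\log(mNd)\rceil$ proposals, and she sends its index. All the indices together cost at most

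$$Cm\big(t_*^2+\log\log(mNd)\big)\le Cm\log(mNd)/r_N\le b_N/3$$

bits. The whole protocol stays within the budget $\frac32\rho_jd$ of Lemma 3.

Sampling failures change its acceptance function by at most $(mN)^{-2}\le4^{-j}$. The bounds on Eq. (15) at most double, so the total in Eq. (16) is at most $1/2$. The lower bound follows.

Finally, let $a=\lceil\log_2m\rceil$. For $j>a$, the client ranked $d2^j$ in the repeated system has level at most the original $\rho_{j-a}$. The repeated system thus has capacity at most $a^{3/2}+\sqrt{a+1}\,\mathrm{Cap}$. The upper bound of Theorem 1 still holds by using one example per client. Together these give Eq. (5) with constants depending only on $m$. ∎

## D Limitations

A level here measures total communication. This suits devices that participate rarely, but does not describe clients that return indefinitely with a fresh budget. The targets are linear and the data are IID, although the lower bound allows any output classifier. The constants in the exponent are not optimized, so the results describe scaling and do not predict the accuracy of small systems. We report no experiments.
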